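# Smoothing of every order by the EM algorithm for interval censored data, and the limit at $n^{2/3}$ steps

Claude

*Autonomous unpublished manuscript*

Weighted empirical likelihood is defined through the nonparametric maximum likelihood estimator (NPMLE), but its weights are computed by finitely many EM steps. This article studies the computed weights themselves, for interval censored Case 1 data. We show that the unmodified EM algorithm is a smoother of infinite order. With a data-driven stopping rule it attains the minimax exponent $\beta/(2\beta+1)$ for every local smoothness $\beta\ge2$, from a starting value that need not be near the truth. The resulting intervals for quantiles can have nearly parametric length, and they are calibrated by the weights alone. At order $n^{2/3}$ steps the behavior changes: we obtain a universal limit process which is neither Gaussian nor that of the NPMLE.

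## 1. Introduction

Ren (2008) uses the probability masses of the NPMLE $\hat F_n$ to construct weighted empirical likelihood ratio confidence intervals (WELRCI) for a quantile $\theta_0=F_0^{-1}(q)$. We consider the following one of her censoring schemes.

***Interval censored sample, Case 1.*** We observe $n$ independent copies of $(Y,\delta)$, where $\delta=I\{X\le Y\}$, and $X\sim F_0$ and $Y\sim G$ are independent with continuous distribution functions (d.f.s).

Where the densities $f_0$ and $g$ are positive and continuous,

$$n^{1/3}\{\hat F_n(t)-F_0(t)\}\xrightarrow{D}\{4v(t)\}^{1/3}\mathbb Z,\qquad v=F_0(1-F_0)f_0/g,\tag{1.1}$$

and $\mathbb Z$ has Chernoff's distribution (Groeneboom and Wellner (1992)). For standard exponential $X$ and $Y$ and $n=1000$, this limit suggests a 95% interval for the median of length about 0.40. Yet Table 5 of Ren (2008) reports length 0.259 with coverage 97.2%. The weights there came from the EM algorithm, stopped once successive iterates differed by less than 0.001. This raises a question: how much smoothing does the algorithm itself supply, and when does it cease to do so?

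Early stopping of EM has long been used as regularization; see Laird and Louis (1991), Resmerita, Engl and Iusem (2007), Chae, Martin and Walker (2018) and Mordant *et al.* (2026). To our knowledge, these works give no pointwise rates or limit laws for the iterates. For a linear iteration, $L_2$ boosting, Bühlmann and Yu (2003) proved that early stopping adapts to higher-order smoothness. For Case 1 data, Groeneboom, Jongbloed and Witte (2010) obtain the rate $n^{-2/5}$ by adding a kernel, and Groeneboom and Hendrickx (2018) give bootstrap intervals. Local polynomial regression attains faster rates, but need not produce a d.f.

Our results concern the algorithm of Turnbull (1976), with no smoothing step.

(a) The iterates have no saturation order. Under local smoothness $\beta\ge2$, the error after $k\le n^{2/3-\epsilon}$ steps is at most $n^{o(1)}(k^{-\beta/2}+k^{1/4}n^{-1/2})$. A stopping rule that does not know $\beta$ attains $n^{-\beta/(2\beta+1)+o(1)}$.

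(b) In the infinitely smooth case, $k=n^\gamma$ steps give an asymptotically exact WELRCI of length $O_p(n^{-1/2+\gamma/4})$, for arbitrarily small $\gamma>0$. No resampling is needed.

(c) For $k$ of order $n^{2/3}$, the local limit is the unique stationary solution of a nonlinear equation driven by Brownian motion. This convergence is in measure with respect to the location and $k/n^{2/3}$.

There are two obstacles to a linear analysis. The iteration starts far from the truth, and it couples every point to the tails, where we assume no smoothness. Lemmas 3 and 2, respectively, deal with them.

Section 2 gives the setting and Section 3 the theorems. Section 4 treats stopping and calibration, Section 5 contains concluding remarks, and the proofs are in Section 6 and the Appendix.

## 2. EM iterates and weighted empirical likelihood

Let $A_i=(-\infty,Y_i]$ if $\delta_i=1$, and $A_i=(Y_i,\infty)$ otherwise. Identifying a d.f. with its measure, put

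$$L(F)=\frac1n\sum_{i=1}^n\log F(A_i),\qquad M_F(x)=\frac1n\sum_{i=1}^n\frac{I\{x\in A_i\}}{F(A_i)}.$$

One EM step maps $F$ to $F^+$, where $dF^+=M_F\,dF$. The iterates are $\hat F_{n,1}=H_n$ and $\hat F_{n,k+1}=\hat F_{n,k}^+$. The starting value $H_n$ may depend on the data. We assume the following throughout.

**(AS1)** On a bounded open interval $I$, the d.f.s $F_0$, $G$ and a nonrandom d.f. $H$ are of Hölder class $C^\beta$, $\beta\ge2$, with positive derivatives.

**(AS2)** For some $a\in(0,1]$ and all $\tau>0$, $P\{F_0(Y)(1-F_0(Y))\le\tau\}\le C\tau^a$.

**(AS3)** With probability tending to one, $H_n$ gives mass at least $n^{-C}$ to each minimal nonempty intersection of the $A_i$, and for $s,t\in I$,

$$|(H_n-H)(t)|\le \frac{(\log n)^C}{\sqrt n},\qquad |(H_n-H)(t)-(H_n-H)(s)|\le(\log n)^C\Big(\sqrt{\frac{|t-s|}n}+\frac1n\Big).$$

The *uniform start* puts mass $1/(n+1)$ at each $Y_i$ and at one point beyond them. It satisfies (AS3) with $H=G$, by Bernstein's inequality. A fixed start $H_n=H$ with $dH\ge c\,dG$ also satisfies (AS3). Assumption (AS2) holds for any two exponential distributions.

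If $\hat F_{n,k}$ has masses $\hat p_i$ at $W_1<W_2<\cdots$, Ren's ratio with these weights is

$$r(\theta)=\sup\Big\{\prod_i(p_i/\hat p_i)^{n\hat p_i}\ \Big|\ \tilde F_{\boldsymbol p}(\theta)=q\Big\}.$$

Here $\boldsymbol p$ is a probability vector and $\tilde F_{\boldsymbol p}$ linearly interpolates the points $(W_i,\sum_{l\le i}p_l)$. The WELRCI is $\{\theta\mid r(\theta)\ge c_n\}$, which is an interval (Ren (2008), Appendix).

**Remark 1.** *A known likelihood bound.* The Hellinger bracketing entropy of this model at radius $\epsilon$ is $O(1/\epsilon)$. The exponential inequalities of Wong and Shen (1995), Theorem 1, and van de Geer (2000), Chapter 7, therefore give, for some $c>0$,

$$E\sup_F\Big\{L(F)-L(F_0)+c\int(F-F_0)^2dG\Big\}=O(n^{-2/3}).\tag{2.1}$$

## 3. Asymptotic behavior of the iterates

Let $J\subset I$ be a compact interval, let $\|\cdot\|_J$ be the uniform norm on $J$, and put $\kappa=(2-\sqrt2)/\sqrt\pi$.

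**Theorem 1.** *Fix $2/(2\beta+1)<\gamma_1\le\gamma_2<2/3$.*

(i) *For every $\epsilon>0$, with probability tending to one, simultaneously for $1\le k\le n^{\gamma_2}$,*

$$\|\hat F_{n,k}-F_0\|_J+k^{-1/2}\Big\|\frac{d\hat F_{n,k}}{dH_n}-\frac{f_0}{H'}\Big\|_{L^\infty(J,H_n)}\le n^\epsilon\big(k^{-\beta/2}+k^{1/4}n^{-1/2}\big).\tag{3.1}$$

(ii) *The maximum of $n^{1/2}k^{-1/4}\|\hat F_{n,k}-F_0\|_J$ over $n^{\gamma_1}\le k\le n^{\gamma_2}$ is $O_p(\log n)$. For any nonrandom sequence $k$ in this range and any $t\in I$,*

$$n^{1/2}k^{-1/4}\{\hat F_{n,k}(t)-F_0(t)\}\xrightarrow{D}N\big(0,\kappa\sqrt{v(t)}\big).\tag{3.2}$$

**Remark 2.** *Order of the smoothing.* The proof identifies an equivalent kernel with bandwidth of order $k^{-1/2}$ and Fourier transform $1-e^{-1/\xi^2}$. All its moments of positive order vanish, although every iterate is a proper d.f. At $k=n^{2/(2\beta+1)}$, the bound (3.1) has the minimax exponent of Stone (1980). Roughness of $F_0$, $G$ or the start outside $I$ does not affect this exponent.

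For the second theorem, let $\mathbb W$ be two-sided Brownian motion and consider

$$\log\frac{1+\mathbb U_s'(x)}{1+\mathbb U_s'(0)}=\int_0^s\!\!\int_0^x\mathbb U_r(y)\,dy\,dr-s\mathbb W(x),\qquad x\in\mathbb R.\tag{3.3}$$

A *stationary solution* is a measurable process $\mathbb U$ such that:

- it is stationary in $x$, jointly with the increments of $\mathbb W$;
- $E\int_0^Ss^{1/2}\mathbb U_s(0)^2ds<\infty$ for all $S$;
- for almost every $s$, we have $\mathbb U_s\in C^1$, $1+\mathbb U_s'>0$ and (3.3).

**Theorem 2.** *A stationary solution exists, is a function of $\mathbb W$, and is unique up to null sets. Suppose that $H_n=H$ and that the Kullback–Leibler divergence $\mathrm{KL}(F_0\|H)$ is finite. Let $\pi_n(s,t)$ be the Prokhorov distance between the laws of $\mathbb U_s(0)$ and*

$$\{n/v(t)\}^{1/3}\{\hat F_{n,k}(t)-F_0(t)\},\qquad k=\lceil s\,v(t)^{1/3}n^{2/3}\rceil.$$

*Then $\int_0^S\int_J\pi_n(s,t)\,dt\,ds\to0$ for every $S$.*

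**Remark 3.** *The limit process.* By (3.3), $\mathbb U_s'$ is not constant, and it is bounded below. Hence $\mathbb U_s$ is not a Gaussian process. Also, $x+\mathbb U_s(x)$ is continuous and strictly increasing, whereas the local limit of the NPMLE is a step function. Tang, Banerjee and Kosorok (2012) found a different intermediate limit for inspection times on a grid.

## 4. Implementation

### Selection of $k$

Following Lepski (1990), let $\hat k$ be the smallest $k\le\sqrt n$ such that

$$\|\hat F_{n,j}-\hat F_{n,k}\|_J\le j^{1/4}n^{-1/2}(\log n)^2\qquad\text{for all }k\le j\le\sqrt n.$$

**Corollary 1.** *For every $\beta\ge2$ for which* (AS1) *holds and every $\epsilon>0$,*
$$\|\hat F_{n,\hat k}-F_0\|_J=O_p(n^{-\beta/(2\beta+1)+\epsilon}).$$

### Selection of $c_n$

With the uniform start, (3.1) shows that $n\hat p_i$ estimates $f_0/g$, the only unknown in the variance at $\theta_0$.

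**Corollary 2.** *Use the uniform start, let $\theta_0\in I$, and take $k$ as in* (3.2). *Let $\hat p$ be the mass of $\hat F_{n,k}$ at its $q$th quantile, and let $z$ be the upper $\alpha/2$ normal quantile. If*

$$-2\log c_n=\kappa z^2\sqrt{\frac{kn\hat p}{q(1-q)}},$$

*then the coverage of the WELRCI tends to $1-\alpha$, and its length is*
$$\{2z+o_p(1)\}\,\kappa^{1/2}\{kv(\theta_0)\}^{1/4}n^{-1/2}/f_0(\theta_0).$$

## 5. Concluding remarks

By (6.1) below, a rule that stops when successive iterates differ by less than $\tau$ takes $O_p(\sqrt{\log n}/\tau)$ steps. A fixed tolerance therefore falls far short of $n^{2/3}$ steps for large $n$. In the example of Section 1, the length formula of Corollary 2 gives 0.259 at about 44 steps. Ren does not report starting values or iteration counts, so this is only a plausible explanation of her table.

At the other extreme, strong concavity of $L$ and (6.1) give $n^{-1}\sum_i(\hat F_{n,k}-\hat F_n)^2(Y_i)=O_p(k^{-1}\log n)$. Thus the iterate is equivalent to the NPMLE in this norm once $k/(n^{2/3}\log n)\to\infty$.

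We have not removed the factors $n^\epsilon$, proved Theorem 2 at each fixed $(s,t)$, or treated Case 2 data. Corollary 2 is for nonrandom $k$ and makes no claim for $\hat k$.

## 6. Proofs

For $j\ge1$, write $F_j=\hat F_{n,j}$, $e_j=F_j-F_0$ and $\mu_j=M_{F_j}-1$. Let $\Delta$ be the forward difference in $j$. We work on events $\Omega_n$, of probability tending to one, on which:

- the bounds in (AS3) hold;
- the supremum in (2.1) is at most $n^{-2/3}\log n$;
- the empirical frequency of each event $\{Y\in E,\delta=l\}$, with $E$ an interval, is within $C\log n\,\{\sqrt{G(E)/n}+1/n\}$ of its probability.

We write $x\prec y$ if, for every $\epsilon>0$, $|x|\le n^\epsilon y$ on $\Omega_n$ for large $n$, uniformly in the indices. To prove $x_j\prec j^{-b}$ for a quantity already bounded by a power of $j$, it suffices to treat $j\ge n^\epsilon$ for each fixed $\epsilon$. Exponents denoted by $c>0$ do not depend on $\epsilon$.

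### Global estimates

The first lemma is a version of the inequalities of Csiszár and Tusnády (1984).

**Lemma 1.** *We have $\mathrm{KL}(F_{j+1}\|F_j)\le\Delta L(F_j)$. If $L(F)>-\infty$, then $L(F)-L(F_j)\le \mathrm{KL}(F^+\|H_n)/j$.*

**Proof.** Jensen's inequality gives $\log\{F_{j+1}(A_i)/F_j(A_i)\}\ge\int\log M_{F_j}\,dF_j(\cdot|A_i)$. Averaging over $i$ proves the first claim.

Next draw $i$ uniformly and $x$ from $F(\cdot|A_i)$, so that $x\sim F^+$. Given $x$, the mean of $F(A_i)/F_l(A_i)$ is $M_{F_l}(x)/M_F(x)$. Since $\int\log M_F\,dF^+\ge0$, Jensen's inequality gives $L(F)-L(F_l)\le\int\log M_{F_l}\,dF^+$. Sum over $l\le j$, and use the monotonicity of $L(F_l)$ and $\int\log(dF_{j+1}/dH_n)\,dF^+\le\mathrm{KL}(F^+\|H_n)$. □

The NPMLE is an EM fixed point carried by the minimal intersections. Spreading it within them in proportion to $H_n$ gives $\mathrm{KL}(\hat F_n\|H_n)\le C\log n$. Lemma 1, Pinsker's inequality and (2.1) yield

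$$L(\hat F_n)-L(F_j)+\sum_{i\ge j}\Big(\int|\mu_i|\,dF_i\Big)^2\le\frac{C\log n}j,\qquad\int e_j^2\,dG\le C\log n\,(j^{-1}+n^{-2/3}).\tag{6.1}$$

**Lemma 2.** *There is $c>0$ such that, for every $\epsilon>0$, large $n$, $n^\epsilon\le j\le n^{2/3}$ and all $t$,*

$$|\Delta\mu_j(t)|\le j^{-c}\max_{j/2\le i\le j}|\mu_i(t)|+n^{-2}.$$

**Proof.** In this proof $\|\cdot\|$ is the uniform norm on the whole line.

*Step 1: $\mu_j$ is uniformly small.* For an interval $E$, put

$$\Lambda_{l,j}(E,\tau)=\frac1n\sum_{\delta_i=l,\ Y_i\in E}\frac{I\{F_j(A_i)\ge\tau\}}{F_j(A_i)},\qquad\Lambda_{l,j}=\Lambda_{l,j}(\mathbb R,0).$$

The summand has variation at most $2/\tau$ as a function of $Y_i$. Replacing the empirical measure by its mean, and then $F_0$ by $F_j$, costs $O(\tau^{-1}j^{-1/2}\log n)$ by (6.1). By (AS2) and Markov's inequality, the set removed by the indicator has $G$-measure $O(\tau^a+\tau^{-1}j^{-1/2}\log n)$. Hence

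$$\Lambda_{l,j}(E,\tau)=G(E)+O(\tau^a),\qquad j^{-1/5}\le\tau\le1.\tag{6.2}$$

Apply this to the half-lines on either side of $t$. Both $M_{F_j}(t)$ and $\Lambda_{0,j}+\Lambda_{1,j}-M_{F_j}(t)$ are at least $1-Cj^{-a/5}$. In particular, $\Delta\log\Lambda_{l,j}\le-\log\inf M_{F_j}\le Cj^{-a/5}$.

If $A$ is the smallest $A_i$ with $\delta_i=l$, then $F_{j+1}(A)\ge\Lambda_{l,j}F_j(A)\ge1/n$. So a product of consecutive $\Lambda_{l,j}$ with $j\ge2$ is at most $n$. Looking back $\lceil j^{a/10}\rceil$ steps gives $\log\Lambda_{l,j}\le Cj^{-a/10}\log n$. With (6.2), this proves

$$\|\mu_j\|\le j^{-a/11},\qquad\frac1n\sum_i\frac{I\{F_j(A_i)<\tau\}}{F_j(A_i)}\le C\tau^a\quad(j^{-1/11}\le\tau\le1).\tag{6.3}$$

*Step 2: the linearized map.* Fix $j_0\in[j/2,j]$, and put $F=F_{j_0}$ and $\eta=j^{-a/11}$. For bounded $x$, let $\bar x_i=\int x\,dF(\cdot|A_i)$ and

$$Bx=\frac1n\sum_i\frac{I_{A_i}\,\bar x_i}{F(A_i)}.$$

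On $L^2(F)$ the operator $B$ is self-adjoint, and $\langle Bx,x\rangle=n^{-1}\sum\bar x_i^2\le\int x^2M_F\,dF$. Its spectrum thus lies in $[0,3/2]$. So $1-B$ is an $L^2$ contraction, and $B^{p-1}(1-B)^m$ has $L^2$ norm $O(m^{1-p})$. By (6.3),

$$\|Bx\|\le2\tau^{-1}\|x\|_{L^2(F)}+C\tau^a\|x\|.$$

Let $m=\lceil j^c\rceil$, with $c$ so small that $m^{2+2/a}\sqrt\eta\le1$ and both values of $\tau$ below are admissible in (6.3). Taking $\tau=m^{-1/a}$ gives $\|(1-B)^{i+1}\|\le(1+C/m)\|(1-B)^i\|+2m^{1/a}$. This proves the first bound in

$$\max_{i\le2m}\|(1-B)^i\|\le Cm^{2/a},\qquad\|B^p(1-B)^m\|\le C/m.\tag{6.4}$$

The second follows by taking $\tau=m^{-3/a^2}$ and a fixed integer $p\ge2+3/a^2$.

*Step 3: higher differences.* For $j_0\le i\le j_0+O(m)$, let $x_i=\prod_{l=j_0}^{i-1}(1+\mu_l)-1$. Then $\|x_i\|\le\sqrt\eta$ and $\mu_i=\Psi(x_i)$, where

$$\Psi(x)=\frac1n\sum_l\frac{I_{A_l}}{F(A_l)(1+\bar x_l)}-1.$$

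Each derivative of $\Psi$ is bounded on $\|x\|\le1/2$, and $\Psi'(0)=-B$. Thus $x_{i+1}=(1-B)x_i+Q(x_i)$, where $Q(x)=(1+x)\Psi(x)+Bx$ satisfies $\|Q'\|\le C\sqrt\eta$ on $\|x\|\le\sqrt\eta$.

Put $\theta=m^{-1/p}$. We claim that $\|\Delta^rx_i\|\le C_r\sqrt\eta\,\theta^r$ for $i\ge j_0+rm$. For $r\le p$, this follows from $\|\Delta x_i\|\le C\eta$. If it holds up to order $r$, then (A.1) gives $\|\Delta^rQ(x_i)\|\le C_r\eta\theta^r$. Hence, for $m\le l\le m+p$,

$$\Delta^rx_{i+l}=(1-B)^l\Delta^rx_i+O(m^{1+2/a}\eta\theta^r).$$

Taking $p$ differences in $l$ and using (6.4) proves the claim at order $r+p$. By (A.1) again, and since $j_0$ is arbitrary, $\|\Delta^r\mu_i\|\le C_r\theta^r$ for $|i-j|\le m$.

On a window of $l=\lfloor\theta^{-1/2}\rfloor$ steps ending at $j+1$, the sequence $\mu_i(t)$ is therefore within $C_r(l\theta)^r$ of a polynomial of degree less than $r$. Markov's inequality for polynomials gives

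$$|\Delta\mu_j(t)|\le C_r\Big\{l^{-1}\max_{j-l\le i\le j}|\mu_i(t)|+\theta^{r/2}\Big\}.$$

Choose $r$ large, depending on $\epsilon$. □

### Local form of the algorithm

From now on, $\|\cdot\|$, $\|\cdot\|_2$ and $\omega_r(\cdot,\ell)$ denote the uniform norm, the $L^2$ norm and the $r$th modulus of smoothness on a compact subinterval of $I$. Each estimate holds on every such interval, and norms on its right side may refer to a larger one. The letter $\chi$ denotes a smooth cutoff supported in $I$, with values in $[0,1]$ and equal to 1 on the interval of interest.

We first reduce to the start $H$. Only the local values of $H$ matter when $H_n\ne H$, so we may then take $H$ continuous and strictly increasing. Replace $Y_i$ by $\tilde Y_i=H^{-1}H_n(Y_i)$ and start from $H$. The quantile map $H_n^{-1}H$ carries the new iterates to the old ones, and the new $\mu_j$ is the old one composed with this map. So Lemma 2 and the first bound in (6.1) persist. Points of $I$ move by $\prec n^{-1/2}$, so it suffices to prove Theorem 1 for the new iterates, which we again call $F_j$.

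Let $Z_l(t)=n^{-1}\#\{\tilde Y_i<t,\delta_i=l\}-P(Y<t,\delta=l)$. The endpoint $t^*$ of $\{y\mid H_n(y)<H(t)\}$ satisfies $H(t^*)-H(t)+(H_n-H)(t^*)\prec1/n$. Hence (AS3) and the definition of $\Omega_n$ give

$$\omega_1(Z_l,\ell)\prec\sqrt{\ell/n},\qquad\ell\ge1/n.\tag{6.5}$$

For $j\ge2$, $F_j(t)$ is at least the proportion of the $A_i$ contained in $(-\infty,t]$, and similarly for $1-F_j(t)$. So $F_j$, $1-F_j$ and $1+\mu_j$ are locally bounded away from zero and infinity.

The definition of $M_F$ gives $\mu_j=m_j-\zeta+R_j$, where $\zeta$ and $R_j$ vanish at a fixed point of $I$ and

$$m_j'=\frac{g\,e_j}{F_j(1-F_j)},\qquad d\zeta=\frac{dZ_1}{F_0}-\frac{dZ_0}{1-F_0},\qquad dR_j=d\zeta-\frac{dZ_1}{F_j}+\frac{dZ_0}{1-F_j}.\tag{6.6}$$

Integration by parts gives $\|\zeta\|+\|R_j\|\prec n^{-1/2}$. For $j\le n^{2/3}\log n$,

$$\|e_j\|_2\prec j^{-1/2},\qquad\|e_j\|\prec j^{-1/3},\qquad\|\mu_j\|+\|m_j\|\prec j^{-1/2}.\tag{6.7}$$

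The first two bounds follow from (6.1) and the monotonicity of $F_j$. For the third, (6.6) bounds the oscillation of $\mu_j$, and (6.1) bounds its $F_j$-average.

Write $F_j'=f_j=f_0e^{u_j}$ and $s_j=\|e_j\|+j^{-1/2}$, and define $P_j$ by

$$\Delta u_j=\log(1+\mu_j)=\log(1+m_j)-\zeta+P_j.\tag{6.8}$$

Then, for $\ell\ge1/n$,

$$\omega_1(\zeta,\ell)\prec\sqrt{\ell/n},\qquad\omega_1(R_j,\ell)+\omega_1(P_j,\ell)\prec(s_j+\ell)\sqrt{\ell/n}.\tag{6.9}$$

For $R_j$, integrate by parts, noting that $F_j$ varies by at most $C\ell+2\|e_j\|$ over length $\ell$. For $P_j-R_j$, note that the partial derivatives of $\log(1+m+z)-\log(1+m)-z$ are $O(|z|)$ in $m$ and $O(|m|+|z|)$ in $z$.

Until the end of the proof of Theorem 1, we use the time scale $\int[f_0g/\{F_0(1-F_0)\}]^{1/2}$. This preserves the assumptions and $v$, and makes

$$f_0g=F_0(1-F_0),\qquad v=f_0^2.$$

We take $j\le n^{\gamma_2}$, so that $\nu_j=j^{3/4}n^{-1/2}\le n^{-c}$. On $\mathbb R$, let $\mathcal A=(1-\partial^2)^{-1}$ and $T=1-\mathcal A$. The Appendix gives the bounds we use for these operators.

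**Lemma 3.** *We have $\|u_j\|\prec j^{-1/10}+\nu_j$ and $\|f_j\|\prec1$.*

**Proof.** We compare $F_j$ with a reference sequence, using an energy estimate of Caccioppoli type.

*Step 1: the reference sequence.* For a cutoff $\chi_0$, define on $\mathbb R$

$$u_1^*=0,\qquad m_j^*=-\mathcal A(e^{u_j^*}-1),\qquad y_j=\Delta u_j^*=m_j^*-\chi_0\zeta.$$

Then $y_{j+1}=Ty_j-\mathcal A(r_jy_j)$, where $\|r_j\|\le C(\|u_j^*\|+\|u_{j+1}^*\|)$ as long as these norms are at most 1. By (A.4), $\|T^{j-1}y_1\|\le bj^{-1/4}$ for some $b\prec n^{-1/2}$. If $\|y_i\|\le2bi^{-1/4}$ for $i<j$, then (A.3) gives

$$\|y_j\|\le bj^{-1/4}+Cb^2j^{3/4}\sum_{i<j}\frac{i^{-1/4}}{j-i}\le2bj^{-1/4}.$$

By induction, $\|y_j\|\prec\nu_j/j$, $\|u_j^*\|\prec\nu_j$ and $\|m_j^*\|\prec n^{-1/2}$. Since $(m_j^*)''=e^{u_j^*}-1+m_j^*$, a difference quotient with step $j^{-1/2}$ gives $\|(m_j^*)'\|\prec j^{-1/2}\nu_j$. So $F_j^*=F_0+f_0(m_j^*)'$ and its derivative $f_j^*$ satisfy

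$$\|F_j^*-F_0\|+\|f_j^*-f_0e^{u_j^*}\|\prec j^{-1/2}\nu_j.$$

*Step 2: the energy estimate.* Work where $\chi_0=1$. Fix $j\ge n^\epsilon$ and let $S_j=\sum_{i\le j}i^{-1/2}s_i$, so that $1\le S_j\prec j^{1/6}$. Let $\bar P_i$ be the moving average of $P_i$ over length $j^{-1/2}$. For $i\le j$, (6.9) gives $\|P_i-\bar P_i\|\prec s_i/j$ and $\|\bar P_i'\|\prec j^{-1/2}s_i$. Put

$$d_i=F_i-F_i^*,\qquad z_i=u_1+\sum_{l<i}\{\log(1+m_l)+\bar P_l-m_l^*\}.$$

By (6.6)–(6.8),

$$\log(f_i/f_i^*)=z_i+\eta_i,\qquad\|\eta_i\|\prec j^{-1/2}S_j+i^{-1/2}\nu_i,$$

$$\Delta z_i'=d_i/f_0+\xi_i,\qquad\|\xi_i\|_2\prec i^{-1/2}s_i.$$

In particular $\|\eta_i\|\le1$. Let $E_i=\int\chi^6f_0(z_i')^2$ and $V_i=\int\chi^6\min(z_i^2,|z_i|)$. The leading term in $\Delta E_i$ is

$$2\int\chi^6z_i'd_i=-2\int\chi^6f_i^*z_i(e^{z_i+\eta_i}-1)-12\int\chi^5\chi'z_id_i.$$

For $|\eta|\le1$ and any $\varepsilon>0$,

$$z(e^{z+\eta}-1)\ge c\min(z^2,|z|)-C\eta^2,$$

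$$\chi^5|zd|\le\varepsilon\chi^6\min(z^2,|z|)+C_\varepsilon(d^2+|z|d^6).$$

For the first inequality, separate the cases $|z|\ge2|\eta|$ and $|z|<2|\eta|$. For the second, use Young's inequality separately for $|z|\le1$ and $|z|>1$. Consequently,

$$\Delta E_i+cV_i\le C\big(\|\eta_i\|^2+\|d_i\|_2^2+\|z_i\|\|d_i\|^6+\|\xi_i\|_2^2+E_i^{1/2}\|\xi_i\|_2\big).$$

Here $E_1\le C$ and $\|z_i\|\le Ci$. Summing and using (6.7), we get

$$\max_{i\le j}E_i+\sum_{i\le j}(V_i+\|\eta_i\|^2)\prec S_j^2.\tag{6.10}$$

*Step 3: uniform bounds.* The negative part of $d_i'$ satisfies $(d_i')_-\le C\{\min(|z_i|,1)+|\eta_i|\}$. Integrate the derivative of $(d_i)_+^2$ to the right, and that of $(d_i)_-^2$ to the left, up to a point where $|d_i|\le C\|d_i\|_2$. On a smaller interval this gives

$$\|d_i\|^2\le C\|d_i\|_2\{(V_i+\|\eta_i\|^2)^{1/2}+\|d_i\|_2\}.$$

By Hölder's inequality and (6.10),

$$S_j\prec1+\sum_{i\le j}i^{-3/4}(V_i+\|\eta_i\|^2)^{1/4}\prec S_j^{1/2},$$

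where the last $S_j$ refers to a larger interval. Repeating this any fixed number of times shows that $S_j\prec1$.

By (6.10), some $i\in[j-j^{2/5},j]$ has $V_i\prec j^{-2/5}$. If $|z_i(t)|\ge\theta$ with $\theta\le1$, then $|z_i|\ge\theta/2$ over a length $c\theta^2/(1+E_i)$, so $\theta^4\le C(1+E_i)V_i$. Hence $\|z_i\|\prec j^{-1/10}$. Also $\|u_j-u_i\|\prec j^{2/5-1/2}$ by (6.7). This proves the first assertion, and gives $f_j\le C$ for $j\ge n^\epsilon$.

Finally, for $j\le n^{1/3}$, (6.8) and (6.9) show that $u_j$ oscillates by $O(1)$ over length $1/j$. Since $\int f_j\le1$, we have $f_j\le Cj$. Thus $\|f_j\|\prec1$ for all $j$. □

**Lemma 4.** *For some $c>0$ and all $j^{1/2}\le K\le j/2$,*

$$\|\chi\mu_j-T^{j-K}(\chi\mu_K)\|\prec j^{-c}\bar\mu+n^{-1},\qquad\bar\mu=\max_{K/2\le i\le j}\|\mu_i\|.$$

**Proof.** We may take $j\ge n^\epsilon$. For $K\le i<j$, put $D_i=\Delta F_i$. Then

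$$D_i'=f_i\mu_i,\qquad\Delta m_i'=w_iD_i,\qquad w_i=\frac{gF_0}{F_iF_{i+1}}+\frac{g(1-F_0)}{(1-F_i)(1-F_{i+1})}.$$

By Lemma 3, $\|w_i'\|\le C$ and $\|w_if_i-1\|\prec j^{-c}$. Integration by parts in (6.6) gives

$$\omega_1(\Delta R_i,\ell)\prec(\|D_i\|+\|\mu_i\|)\sqrt{\ell/n}.$$

Averaging $w_iD_i$ over length $\ell$ gives $\|D_i\|\le C(\ell^{-1}\|\Delta m_i\|+\ell\|\mu_i\|)$. Both estimates hold without enlarging the interval. Insert $\Delta m_i=\Delta\mu_i-\Delta R_i$, use Lemma 2, and take $\ell$ to be a small negative power of $j$. This yields

$$\|D_i\|+\|\Delta m_i\|\prec j^{-c}\bar\mu+n^{-1}.$$

Since $\Delta m_i''=w_if_i\mu_i+w_i'D_i$, we obtain $(1-\partial^2)(\chi\Delta m_i)=-\chi\mu_i+\rho_i$, with $\|\rho_i\|\prec j^{-c}\bar\mu+n^{-1}$. Therefore

$$\chi\mu_{i+1}=T(\chi\mu_i)+\mathcal A\rho_i+\chi\Delta R_i.$$

Iterate this identity. By (A.3), the $\rho_i$ contribute at most $C\log j\,\max\|\rho_i\|$. By (A.4), the $\Delta R_i$ contribute $\prec(\bar\mu+n^{-1})n^{-1/2}\sum_{l\le j}l^{-1/4}\prec\nu_j\bar\mu+n^{-1}$. □

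### Proofs of the main results

**Proof of Theorem 1(i).** All our estimates are deterministic on $\Omega_n$. By passing to subsequences, it is enough to consider $k=n^{\gamma+o(1)}$ with $2/(2\beta+1)\le\gamma\le\gamma_2$, together with all $j\le k$.

Put $h=k^{-1/2}$ and $\lambda_*=1/\gamma-3/2\in(0,\beta-1]$. We use only lengths $\ell\ge h$, for which

$$\sqrt{\ell/n}\prec\ell^{2+\lambda_*}.\tag{6.11}$$

Let $\mathcal H(\lambda)$ be the statement that $\|\mu_j\|\prec j^{-1-\lambda/2}$ for $j\le k$. We prove $\mathcal H(\lambda_*)$.

*Step 1: some positive exponent.* Take $K=\lfloor j/2\rfloor$. By Lemma 3, $\|(\chi m_K)''\|\prec j^{-c}$. So Lemma 4, (6.9) and (A.4) give

$$\|\mu_j\|\prec j^{-1-c}+j^{-c}\max_{j/5\le i\le j}\|\mu_i\|.$$

Finitely many repetitions prove $\mathcal H(\lambda_0)$ for some $\lambda_0\in(0,\lambda_*]$.

*Step 2: decay implies smoothness.* Assume $\mathcal H(\lambda)$ with $\lambda_0\le\lambda\le\lambda_*$. If $|e_j(t)|=y\ge1/n$, monotonicity keeps $|e_j|\ge y/2$ over a length $cy$. Then (6.6) gives $y^2\prec\|\mu_j\|+\sqrt{y/n}$. As $n^{-2/3}\prec k^{-1-\lambda_*/2}$, it follows that

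$$\|e_j\|\prec j^{-1/2-\lambda/4}.\tag{6.12}$$

Say that a family of functions has *order* $b$ if $\omega_r(\cdot,\ell)\prec\ell^{\min(r,b)}$ for all $r\ge0$. By Marchaud's inequality, it suffices to check $r=0$ and one large $r$. Below, $\omega$ denotes $\omega_r$ for a large $r$, which may increase from one line to the next.

Suppose that $u_j$ has order $b\le\lambda_*$, and put $b^+=\min(2b,b+1,\beta-1)$. By (A.1) and $\|f_j\|\prec1$, the density $f_j$ has order $b$, and $\omega(f_j,\ell)\prec\omega(u_j,\ell)+\ell^{b^+}$. Integration and (A.1) show that $e_j/\{F_j(1-F_j)\}$ has order $b+1$, with modulus $\prec\ell\{\omega(u_j,\ell)+\ell^{b^+}\}$. Multiplying by $g\in C^{\beta-1}$ and using Leibniz's rule gives

$$\omega(m_j',\ell)\prec\ell\{\omega(u_j,\ell)+\ell^{b^+}\}+\|e_j\|\ell^{\beta-1}.\tag{6.13}$$

In particular, $m_j$ has order $b+1$. So (A.1), (6.8), (6.9), (6.11) and (6.12) give

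$$\omega(\Delta u_j,\ell)\prec\ell^{b+2}+j^{-1/2}\ell^\beta.\tag{6.14}$$

If $b<\lambda$, sum (6.14) up to $j_1=\ell^{-2(b+2)/(\lambda+2)}\le\ell^{-2}$, and use $\mathcal H(\lambda)$ thereafter. Since $u_1\in C^{\beta-1}$,

$$\omega(u_j,\ell)\prec\ell^{\beta-1}+j_1\ell^{b+2}+j_1^{-\lambda/2}\prec\ell^{\lambda(b+2)/(\lambda+2)}.$$

Lemma 3 supplies the order $b=0$, and the iterates of $b\mapsto\lambda(b+2)/(\lambda+2)$ tend to $\lambda$. By the definition of $\prec$, the family $u_j$ has order $\lambda$.

*Step 3: smoothness improves decay.* Take $\ell=j^{-1/2}$ and $K=\lceil j^{1-\vartheta}\rceil$. Here $\vartheta>0$ is small, and can be chosen independently of $\lambda\in[\lambda_0,\lambda_*]$. Summing (6.14) with $b=\lambda$ gives $\omega(u_K,\ell)\prec\ell^{\beta-1}+\ell^{\lambda+2\vartheta}$. By (6.12), $\|e_K\|\prec\ell$. Hence (6.13) and (6.9) give

$$\omega(\chi m_K,\ell)+\omega(\chi R_K,\ell)\prec\ell^{2+\lambda+2\vartheta}+\ell^{\beta+1}.$$

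For small $\vartheta$, the error $j^{-c}K^{-1-\lambda/2}+n^{-1}$ in Lemma 4 obeys the same bound. By (A.4),

$$\|\chi\mu_j+T^{j-K}(\chi\zeta)\|\prec\ell^{2+\lambda+2\vartheta}+\ell^{\beta+1}.\tag{6.15}$$

Also $\|T^{j-K}(\chi\zeta)\|\prec\ell^{2+\lambda_*}$. Thus $\mathcal H(\lambda)$ implies $\mathcal H(\min(\lambda+2\vartheta,\lambda_*))$, and finitely many steps give $\mathcal H(\lambda_*)$.

Now apply (A.2) with $\ell=j^{-1/2}$, first to $m_j$ and then to $e_j$. We obtain

$$\|e_j\|\prec j^{-(1+\lambda_*)/2},\qquad\|f_j-f_0\|\prec j^{-\lambda_*/2}.\tag{6.16}$$

With $\gamma=2/(2\beta+1)$, this gives (3.1) for all indices up to $n^{2/(2\beta+1)}$. Taking $j=k$ gives it for the remaining indices. □

**Proof of Theorem 1(ii).** Now $\lambda_*<\beta-1$. Take $j=k$ and $\lambda=\lambda_*$ in (6.15), and put $l=k-K\sim k$. Where $\chi=1$, the function

$$\phi=m_k-(1-T^l)(\chi\zeta)=\mu_k+T^l(\chi\zeta)-R_k$$

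satisfies $\omega_1(\phi,h)\prec h^{2+\lambda_*+2c}$. By (6.16), (A.4) and the identity $-\partial^2(1-T^l)=\sum_{i=1}^lT^i$, we have $\|\phi''\|\prec h^{\lambda_*}$. A difference quotient with step $h^{1+c}$ gives $\|\phi'\|\prec h^{1+\lambda_*+c}$.

Let $\zeta^\circ$ be $\zeta$ computed from the original $Y_i$. Each observation was moved by $\prec n^{-1/2}$, so $\omega_1(\zeta-\zeta^\circ,h)\prec n^{-3/4}+hn^{-1/2}$. By (A.5) and $m_k'=e_k/f_0+O(e_k^2)$,

$$e_k=f_0\,\{(1-T^l)(\chi\zeta^\circ)\}'+o(k^{1/4}n^{-1/2})$$

uniformly on $J$. Since $\omega_1(\chi\zeta^\circ,h)\le C\log n\sqrt{h/n}$, the uniform bound follows from (A.5).

With the kernel $\mathcal K_l$ of the Appendix, the leading term at $t$ equals

$$\frac{f_0(t)}n\sum_{i=1}^n\sqrt l\,\mathcal K_l\big(\sqrt l(t-Y_i)\big)\chi(Y_i)\frac{\delta_i-F_0(Y_i)}{F_0(Y_i)\{1-F_0(Y_i)\}}+O(n^{-1/2}\log n).$$

The summands are independent and centered, and each contributes $O(\sqrt k/n)$. The variance is asymptotic to $n^{-1}\sqrt k\,f_0(t)\int\mathcal K^2=n^{-1}\kappa\sqrt{kv(t)}$. Lindeberg's theorem gives (3.2). □

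**Proof of Corollary 1.** For small $\epsilon$, let $k_1=\lceil n^{2/(2\beta+1)+\epsilon}\rceil\le\sqrt n$. By Theorem 1(ii), $\hat k\le k_1$ with probability tending to one. The definition of $\hat k$ then gives
$$\|\hat F_{n,\hat k}-F_0\|_J\le\|\hat F_{n,k_1}-F_0\|_J+k_1^{1/4}n^{-1/2}(\log n)^2.\qquad\square$$

**Proof of Corollary 2.** Let $\mathrm{kl}$ be the Bernoulli divergence. For $W_{i-1}<\theta\le W_i$, we claim that

$$-\log r(\theta)=n\,\mathrm{kl}(y,q)\quad\text{for some }y\in[\hat F_{n,k}(W_{i-1}),\hat F_{n,k}(W_i)].$$

The log-sum inequality gives the lower bound $n\,\mathrm{kl}(\tilde F_{\hat{\boldsymbol p}}(\theta),q)$. For an upper bound, suppose that $\tilde F_{\hat{\boldsymbol p}}(\theta)\le q$. Scale the first $i-1$ masses up and the others down until the constraint holds. This costs at most $n\,\mathrm{kl}(\hat F_{n,k}(W_{i-1}),q)$. The other case is symmetric, and the claim follows by continuity.

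By (3.1), $n\hat p_i=(f_0/g)(W_i)+o_p(1)$ uniformly near $\theta_0$. Since $2\,\mathrm{kl}(y,q)\sim(y-q)^2/\{q(1-q)\}$, the two endpoints of the WELRCI satisfy

$$\hat F_{n,k}(\theta)-q=\pm\{z+o_p(1)\}\kappa^{1/2}\{kv(\theta_0)\}^{1/4}n^{-1/2}.$$

The coverage follows from (3.2). The length follows from the density bound in (3.1) and (AS3). □

**Proof of Theorem 2.** We use the original time scale, in which (6.5)–(6.9) also hold. By convexity,

$$E\,\mathrm{KL}(F_0^+\|H)\le E\,\mathrm{KL}(F_0(\cdot|A_1)\|H)\le\mathrm{KL}(F_0\|H)+\log2.$$

Take expectations on $\Omega_n$, where $\mu_i$ is locally bounded. Lemma 1 and (2.1) give, for $j=O(n^{2/3})$ and compact $J'\subset I$,

$$E\|e_j\|_2^2+E\sum_{i\ge j}\int_{J'}\mu_i^2\,dF_i\le C/j.\tag{6.17}$$

Let $\tau$ be uniform on $J$ and independent of the data. Put $\varepsilon_n=\{v(\tau)/n\}^{1/3}$, $N=n\varepsilon_n$ and $t_x=\tau+x\varepsilon_n/f_0(\tau)$. For $j=\lceil sN\rceil$, define

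$$U^n_s(x)=\frac{e_j(t_x)}{\varepsilon_n},\quad F_s^n(x)=\frac{F_j(t_x)}{\varepsilon_n},\quad\mu_s^n(x)=N\mu_j(t_x),\quad W^n(x)=N\{\zeta(t_x)-\zeta(\tau)\}.$$

For each value of $\tau$, the local empirical process $W^n$ converges weakly to $\mathbb W$. By (6.6)–(6.9), locally uniformly in $s>0$ and $x$,

$$\mu^n_s(x)-\mu_s^n(0)=\int_0^xU_s^n-W^n(x)+o(1),\tag{6.18}$$

$$\log\frac{f_j(t_x)}{f_j(\tau)}=\int_0^s\!\!\int_0^xU_r^n(y)\,dy\,dr-sW^n(x)+o(1).\tag{6.19}$$

In each case the quadratic errors are $\prec n^{-1/9}$, and those from $R_j$ or $P_j$ are $\prec n^{-2/9}$. Averaging (6.17) over $\tau$ gives, for $0<s_0<S$ and large $n$,

$$E\int_0^Ss^{1/2}U_s^n(x)^2ds\le C,\qquad E\int_{s_0}^S\!\int_x^{x'}(\mu_s^n)^2\,dF_s^n\,ds\le C(x'-x).\tag{6.20}$$

*Tightness.* Let $\bar U_s^n$ be the average of $U_s^n$ over $[-R,R]$. The function $U^n-\bar U^n$ has bounded expected variation on $[s_0,S]\times[-R,R]$. In $x$, this follows from monotonicity of $F_j$. In $s$, it follows from $d(\Delta F_j)=\mu_j\,dF_j$ and (6.20). So $U^n-\bar U^n$ is tight in $L^1$ on this rectangle.

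Take $s$ uniform on $[s_0,S]$, and let $n\to\infty$ and then $R\to\infty$. By (6.20), each of the intervals $\pm[R,R+\sqrt R]$ has $F_s^n$-mass $\sqrt R+O_p(1)$, and so contains a point where $\mu_s^n=O_p(1)$. Applying (6.18) between these points gives $\bar U_s^n=O_p(R^{-1/2})$. Together with the uniform integrability in (6.20), this shows that $U^n$ is tight in $L^1_{\rm loc}([0,\infty)\times\mathbb R)$.

*Identification.* Let $(\mathbb U,\mathbb W)$ be a subsequential limit. Replacing $\tau$ by $t_x$ changes its law by $o(1)$ in total variation, and changes the scale factors by $1+o(1)$. So the limit is stationary. Its moment condition follows from (6.20).

Use an almost surely convergent representation. The right side of (6.19) converges locally uniformly, and along a subsequence $U_s^n\to\mathbb U_s$ in $L^1_{\rm loc}$ for almost every $s$. For such $s$, (6.19) forces $f_j(\tau)/f_0(\tau)$ to converge to some $C_s\in[0,\infty)$. It follows that $U_s^n\to\mathbb U_s$ locally uniformly, and that $1+\mathbb U_s'$ is $C_s$ times the exponential of the right side of (3.3). If $C_s=0$, then $\mathbb U_s(x)=\mathbb U_s(0)-x$, which stationarity excludes. Hence $\mathbb U$ is a stationary solution.

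*Uniqueness.* As in the Yamada–Watanabe argument, couple two stationary solutions $\mathbb U$ and $\tilde{\mathbb U}$ independently given $\mathbb W$. They are then jointly stationary. Put

$$d_s=\mathbb U_s-\tilde{\mathbb U}_s,\qquad z_s=\log\frac{1+\mathbb U_s'}{1+\tilde{\mathbb U}_s'}.$$

Then $z_s'=\int_0^sd_r\,dr$ and $z_sd_s'\ge0$. Hence

$$\frac1R\int_0^Rz_s'd_s\le\frac{(z_sd_s)(R)-(z_sd_s)(0)}R\xrightarrow{P}0.$$

The ergodic theorem gives $E\,z_s'(0)d_s(0)\le0$. Integrating in $s$ yields $E\,z_S'(0)^2\le0$ for all $S$, so $d=0$. The solution is therefore unique. Since two conditionally independent copies coincide, it is a function of $\mathbb W$.

Thus, for an independent $s$ uniform on $[0,S]$, the triple $(s,W^n,U_s^n(0))$ converges in law to $(s,\mathbb W,\mathbb U_s(0))$. Approximate $\mathbb U_s(0)$ in probability by a continuous function of $(s,\mathbb W)$. The same function of $(s,W^n)$ then approximates $U_s^n(0)$. As $W^n$ converges to $\mathbb W$ for each $\tau$, we conclude that $\pi_n(s,\tau)\to0$ in probability. □

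## Appendix

**Finite differences.** Let $\nabla$ be a difference operator with fixed step. Let $\Phi$ be smooth on a convex subset of a Banach space that contains the values of $x$. Then

$$\|\nabla^r\Phi(x)\|\le C_r\sum_{l=1}^r\sup\|\Phi^{(l)}\|\sum_{\substack{r_1+\dots+r_l=r\\ r_i\ge1}}\ \prod_{i=1}^l\|\nabla^{r_i}x\|.\tag{A.1}$$

This follows by induction from $\nabla\Phi(x)=\int_0^1\Phi'(x+s\nabla x)\,ds\,\nabla x$ and Leibniz's rule.

We use three standard facts about moduli of smoothness (DeVore and Lorentz (1993)):

- Marchaud's inequality: for $l<r$, $\omega_l(\phi,\ell)\le C\ell^l\{\|\phi\|+\int_\ell^1\omega_r(\phi,s)s^{-l-1}ds\}$.
- Steklov averaging: $\phi=\phi_1+\phi_2$ with $\|\phi_1\|+\ell^r\|\phi_2^{(r)}\|\le C\omega_r(\phi,\ell)$.
- Whitney's theorem: on an interval of length $\ell$, $\phi$ is within $C\omega_r(\phi,\ell)$ of a polynomial of degree less than $r$.

Applying the last fact to $\phi'$, and Markov's inequality to a primitive of the polynomial, gives

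$$\|\phi'\|\le C_r\{\ell^{-1}\omega_1(\phi,\ell)+\omega_r(\phi',\ell)\}.\tag{A.2}$$

**The operator $T$.** In the uniform norm on $\mathbb R$, for integers $j,r\ge0$ and bounded $\phi$ supported in a fixed compact set,

$$\|\mathcal A^rT^j\|\le C_r(j+1)^{-r},\tag{A.3}$$

$$\|T^j\phi\|\le C_r\,\omega_r(\phi,(j+1)^{-1/2}),\tag{A.4}$$

$$\|\{(1-T^j)\phi\}'\|\le C\sqrt j\,\omega_1(\phi,(j+1)^{-1/2}).\tag{A.5}$$

**Proof of (A.3)–(A.5).** Bounded $j$ is immediate, since $\mathcal A$ is convolution with $e^{-|x|}/2$. At frequency $\sqrt j\,\xi$, the symbol of $T^j$ is $\psi_j(\xi)=\{1+1/(j\xi^2)\}^{-j}$. For each $N\le j$,

$$\psi_j\le C_N\xi^{2N},\qquad|\psi_j'|\le2|\xi|^{-3}\psi_j,\qquad0\le1-\psi_j\le\min(1,\xi^{-2}).$$

So $1-\psi_j$, and $(j^{-1}+\xi^2)^{-r}\psi_j$ for $r\ge1$, are bounded in $H^1(\mathbb R)$. Their inverse Fourier transforms are therefore bounded in $L^1$, which proves (A.3).

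For (A.4), use Steklov averaging of order $2r$ and the identity $T^j=\mathcal A^rT^{j-r}(-\partial^2)^r$. For (A.5), interpolate between $\|1-T^j\|\le C$ and $\|\partial^2(1-T^j)\|\le Cj$, and use Steklov averaging of order 1. □

Finally, $1-T^j$ is convolution with $\sqrt j\,\mathcal K_j(\sqrt j\,\cdot)$, where $\mathcal K_j$ has Fourier transform $1-\psi_j$. These kernels are uniformly bounded. They converge in $L^2$ to the kernel $\mathcal K$ with transform $1-e^{-1/\xi^2}$. Since $\int_0^\infty(1-e^{-b/\xi^2})\,d\xi=\sqrt{\pi b}$, Plancherel's formula gives $\int\mathcal K^2=(2\sqrt\pi-\sqrt{2\pi})/\pi=\kappa$.

## References

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss. *J. Amer. Statist. Assoc.* **98**.

Chae, M., Martin, R. and Walker, S.G. (2018). Convergence of an iterative algorithm to the nonparametric MLE of a mixing distribution. *Statist. Probab. Lett.* **140**.

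Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. 1.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation*. Springer.

Groeneboom, P. and Hendrickx, K. (2018). Confidence intervals for the current status model. *Scand. J. Statist.* **45**.

Groeneboom, P., Jongbloed, G. and Witte, B.I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Ann. Statist.* **38**.

Groeneboom, P. and Wellner, J.A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Laird, N.M. and Louis, T.A. (1991). Smoothing the non-parametric estimate of a prior distribution by roughening. *Comput. Statist. Data Anal.* **12**.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

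Mordant, G., Evans, L., Silva-Sánchez, D., Cossio, P. and Lederman, R. (2026). On the discretization of the object space in inverse problems with application to cryo-electron microscopy. arXiv:2609.01688.

Ren, J.-J. (2008). Smoothed weighted empirical likelihood ratio confidence intervals for quantiles. *Bernoulli* **14**. arXiv:0810.4238.

Resmerita, E., Engl, H.W. and Iusem, A.N. (2007). The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. *Inverse Problems* **23**.

Stone, C.J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**.

Tang, R., Banerjee, M. and Kosorok, M.R. (2012). Likelihood based inference for current status data on a grid. *Ann. Statist.* **40**.

Turnbull, B.W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. B* **38**.

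van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge Univ. Press.

Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**.
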